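# A SHORT PROOF OF THE CONSISTENCY OF BIC FOR MARKOV RANDOM FIELD TEXTURE MODELS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ji and Seymour showed that the pseudo-likelihood BIC is consistent for selecting a pair-potential of finite range, whether or not phase transition occurs. An elementary proof is given. The pattern counts are centered in such a way that one quadratic inequality, valid on the whole parameter space, rules out every wrong model. The only probabilistic estimate needed is a variance bound. A short supplement yields a polynomial error rate and strong consistency.

## 1. INTRODUCTION

A Markov random field (MRF) model of a texture is specified by a potential, which usually has to be chosen from several candidates on the basis of a single image. Ji and Seymour, in *On the selection of Markov random field texture models* (cited below as JS), make this choice by combining the penalty of Schwarz (1978) with the pseudo-likelihood of Besag (1975). Their main result, Theorem 4.1 of JS, says that the resulting BIC is consistent under every Gibbs random field (GRF) induced by the true potential. Neither uniqueness, stationarity nor mixing is assumed [see also Ji and Seymour (1996)].

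The proof in JS passes through the asymptotics of maximum pseudo-likelihood estimates (MPLEs). An exponential estimate shows that all local patterns are frequent. This is used to bound the Hessian and to obtain the MPLEs, whose consistency is taken from the argument of Geman and Graffigne (1986). A second probabilistic estimate, for the score, then gives their rate of convergence.

The closest later work is Csiszár and Talata (2006), on the strong consistency of a related criterion. Their candidates are neighborhoods, which may grow with the sample, and not subspaces of potentials. They also need two estimates, a lower bound on pattern counts and a typicality result, and they treat underfitting separately by weak limits and entropy. Error bounds for other neighborhood estimators appear in Löcherbach and Orlandi (2011) and Talata (2014). For general selection criteria, Guyon and Yao (1999) reduce the choice of a wrong model to a deviation of a suitable statistic.

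Our simplification comes from one change. We center the indicator of a pattern by its conditional probability given the *exterior of the whole pattern*. These probabilities are bounded below for every configuration, and they have exactly the true local characteristics. They therefore supply the curvature of the pseudo-likelihood with no further estimate. The proof needs no preliminary bound on pattern frequencies, no Hessian, no property of MPLEs, no partition into sublattices and no exponential inequality.

The separate ingredients are known. Conditioning outside a block is used to bound counts from below in JS, who follow Geman and Graffigne (1986), and in Csiszár and Talata (2006). Passing to square roots of likelihood ratios is standard in the theory of Hellinger consistency [cf. van de Geer (1993)]. Orthogonality of conditionally centered variables is familiar from work on the pseudo-likelihood score [cf. Comets and Janžura (1998)]. To our knowledge, their combination in Lemma 3.1 is new.

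Section 2 describes the models and the criterion. The quadratic inequality is derived in Section 3, and consistency is proved in Section 4. Section 5 comments on the scope of the argument. No result of JS is used.

## 2. MRFs AND THE SELECTION PROBLEM

### 2.1. GRFs and their local patterns.

Let $S$ be a finite set of grey levels and $X=(X_i,\ i\in\mathbb Z^2)$ a random field with values in $S$. Write $\|i\|=|i_1|+|i_2|$, and fix a range $R\in\mathbb N$ and functions $U_1:S\to\mathbb R$, $U_2:S\times S\to\mathbb R$. The energy in a finite set $\Lambda\subset\mathbb Z^2$ is

$$H^\omega_\Lambda(x)=-h\sum_{i\in\Lambda}U_1(x_i)-\frac12\sum_{i,j\in\Lambda}\beta_{j-i}U_2(x_i,x_j)-\sum_{i\in\Lambda,\ j\notin\Lambda}\beta_{j-i}U_2(x_i,x_j),$$

where $\beta_j=\beta_{-j}$, and $\beta_j=0$ for $\|j\|>R$. The vector $\omega\in\mathbb R^K$ lists the free coefficients among $h$ and the $\beta_j$, so the energy is linear in $\omega$.

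We reserve $\theta$ for the true parameter. The law $P$ of $X$ is any GRF with this parameter [cf. Georgii (1988)]. That is, for every finite $\Lambda$,

$$P(X_\Lambda=x_\Lambda\mid X_{\Lambda^c}=y)=\frac{\exp[-H^\theta_\Lambda(x_\Lambda\oplus y)]}{\sum_{z\in S^\Lambda}\exp[-H^\theta_\Lambda(z\oplus y)]},\tag{2.1}$$

where $\oplus$ joins configurations on disjoint sets.

Let $W=\{j:\|j\|\le R\}$, and call the elements of $\Xi=S^W$ *patterns*. A pattern is written $\xi=\zeta\oplus\eta$, where $\zeta$ is its value at the origin and $\eta$ is the rest. The pattern seen at site $i$ is $Y_i=(X_{i+j},\ j\in W)$. For a single site and a parameter $\omega$, the right side of (2.1) is the *local characteristic*

$$p_\omega(\zeta\oplus\eta)=\frac{\exp[\omega^t\phi(\zeta\oplus\eta)]}{\sum_{\zeta'\in S}\exp[\omega^t\phi(\zeta'\oplus\eta)]},\tag{2.2}$$

with a fixed function $\phi:\Xi\to\mathbb R^K$. It is the probability of the central value $\zeta$ given the surroundings $\eta$.

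Now let $\mathcal F_i=\sigma(X_j:\|j-i\|>R)$, and use (2.1) with $\Lambda=i+W$ to define

$$q_i(\xi)=P(Y_i=\xi\mid\mathcal F_i),\qquad \xi\in\Xi.$$

The probability vector $q_i$ depends only on the pixels within distance $2R$ of $i$. Since $H^\theta_{i+W}(x)$ is bounded uniformly in $i$ and $x$, there is a constant $\lambda>0$ with

$$q_i(\xi)\ge\lambda\qquad\text{for all } i \text{ and } \xi.\tag{2.3}$$

Conditioning first on $(X_j,\ j\ne i)$ and then on the smaller $\sigma$-field $\mathcal F_i$ gives

$$q_i(\zeta\oplus\eta)=\bar q_i(\eta)\,p_\theta(\zeta\oplus\eta),\qquad\text{where }\ \bar q_i(\eta)=\sum_{\zeta'}q_i(\zeta'\oplus\eta).\tag{2.4}$$

These countably many identities hold almost surely, and we discard the null set on which one of them fails.

### 2.2. The candidate models and the BIC.

The field is observed on the $n\times n$ square $\Lambda_n$ about the origin, with $\Lambda_1\subset\Lambda_2\subset\cdots$. As in JS, the observed image is extended periodically. Let $\widetilde Y_i$ be the pattern at $i$ in this extension, and let $N_n(\xi)$ be the number of $i\in\Lambda_n$ with $\widetilde Y_i=\xi$. The log pseudo-likelihood is

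$$L_n(\omega)=\sum_{i\in\Lambda_n}\log p_\omega(\widetilde Y_i)=\sum_{\xi\in\Xi}N_n(\xi)\log p_\omega(\xi).$$

The candidate models are disjoint sets $\Theta_0,\dots,\Theta_M$ covering $\mathbb R^K$. The closure $V_m$ of $\Theta_m$ is a linear subspace of dimension $k_m$. The BIC selects a model $d_n$ which maximizes the index

$$Q_m(n)=\sup_{\omega\in V_m}L_n(\omega)-\frac{k_m}{2}\log|\Lambda_n|=\sup_{\omega\in V_m}L_n(\omega)-k_m\log n,\tag{2.5}$$

ties being broken arbitrarily. The supremum is finite because $L_n\le0$. Whenever an MPLE on $V_m$ exists, (2.5) is the index (3.3) of JS.

From now on $m$ denotes the true model, so that $\theta\in\Theta_m$. We work under two conditions.

**(I)** (Identifiability) If $p_\omega=p_{\omega'}$, then $\omega=\omega'$.

**(T)** (The true model is the smallest correct one) If $m'\ne m$ and $\theta\in V_{m'}$, then $k_{m'}>k_m$.

*Remark.* Condition (I) is (A2) of JS. Condition (T) is implicit there. Their (4.1) divides the rival models into those with $V_m\subsetneq V_{m'}$ and those with $V_m\not\subseteq V_{m'}$, and the proof of their Lemma 4.2 starts from $\theta\notin V_{m'}$ for the latter. Together these imply (T). Some such convention is unavoidable. If $\theta$ lay in a candidate subspace of dimension less than $k_m$, then Case 2 of Lemma 4.2 below, with the roles exchanged, would show that this candidate beats $m$ with probability tending to one.

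## 3. A QUADRATIC BOUND FOR THE PSEUDO-LIKELIHOOD

We regard functions on $\Xi$ as Euclidean vectors, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Define

$$D_n=N_n-\sum_{i\in\Lambda_n}q_i,\qquad\qquad u_\omega(\xi)=\sqrt{\frac{p_\omega(\xi)}{p_\theta(\xi)}}-1 .$$

The vector $D_n$ of centered counts involves some unobserved pixels. This is harmless, since it appears only in the proof.

**Lemma 3.1.** *For all $n$ and all $\omega\in\mathbb R^K$,*

$$L_n(\omega)-L_n(\theta)\le 2|D_n|\,|u_\omega|-\lambda n^2|u_\omega|^2.\tag{3.1}$$

*Proof.* Write $u=u_\omega$. By (2.4),

$$\sum_\xi q_i(\xi)\,[1+u(\xi)]^2=\sum_\eta\bar q_i(\eta)\sum_\zeta p_\omega(\zeta\oplus\eta)=1=\sum_\xi q_i(\xi).$$

Expanding the square and using (2.3), we get

$$2\langle q_i,u\rangle=-\sum_\xi q_i(\xi)u(\xi)^2\le-\lambda|u|^2 .$$

Since $\log(1+t)\le t$,

$$L_n(\omega)-L_n(\theta)=2\sum_\xi N_n(\xi)\log[1+u(\xi)]\le2\langle N_n,u\rangle=2\langle D_n,u\rangle+\sum_{i\in\Lambda_n}2\langle q_i,u\rangle .$$

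The Cauchy–Schwarz inequality now gives (3.1). □

The next lemma is the only step in the consistency proof that uses identifiability.

**Lemma 3.2.** *If $V\subset\mathbb R^K$ is closed and $\theta\notin V$, then $\inf_{\omega\in V}|u_\omega|>0$.*

*Proof.* Let $T\omega$ be the vector of all log-odds $\log[p_\omega(\zeta\oplus\eta)/p_\omega(\zeta'\oplus\eta)]$. The map $T$ is linear by (2.2). It is injective by (I), because the log-odds determine $p_\omega$. Hence it has a linear left inverse. If $u_{\omega_l}\to0$, then $p_{\omega_l}\to p_\theta>0$, so $T\omega_l\to T\theta$ and $\omega_l\to\theta$. No sequence in $V$ can do this. □

## 4. FLUCTUATIONS OF THE COUNTS AND THE CONSISTENCY OF BIC

**Definition 4.1.** The procedure $d_n$ is *consistent* if $P(d_n=m)\to1$. It is *strongly consistent* if, almost surely, $d_n=m$ for all large $n$.

**Theorem 4.1** (Ji and Seymour). *Under* (I) *and* (T), *the BIC* (2.5) *is consistent for every GRF $P$ with parameter $\theta$. In particular, phase transition and non-stationarity are allowed.*

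We show that $D_n$ is of order $n$, and that a wrong selection forces it to be larger.

**Lemma 4.1.** *$E|D_n|^2\le Cn^2$, where $C$ depends only on $R$.*

*Proof.* Define vectors $Z_i$ by $Z_i(\xi)=1_{\{Y_i=\xi\}}-q_i(\xi)$. Two probability vectors are at distance at most $\sqrt2$, so $|Z_i|\le\sqrt2$. Also $\widetilde Y_i=Y_i$ for all but at most $4Rn$ sites of $\Lambda_n$, and therefore

$$\Big|D_n-\sum_{i\in\Lambda_n}Z_i\Big|\le4\sqrt2\,Rn\le6Rn.\tag{4.1}$$

By the definition of $q_i$, and because $Z_j$ depends only on the pixels within distance $2R$ of $j$,

$$E(Z_i\mid\mathcal F_i)=0,\qquad Z_j\text{ is }\mathcal F_i\text{-measurable if }\|i-j\|>3R.\tag{4.2}$$

Thus $E\langle Z_i,Z_j\rangle=0$ when $\|i-j\|>3R$. At most $(6R+1)^2n^2$ ordered pairs in $\Lambda_n$ remain, and each contributes at most $2$. Hence $E|\sum_{i\in\Lambda_n}Z_i|^2\le2(6R+1)^2n^2$, and the lemma follows from (4.1). □

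Define the event

$$\mathcal A_n=\{|D_n|^2<\lambda n^2\log n\}.$$

**Lemma 4.2.** *There is a nonrandom $n_0$ such that $d_n=m$ on $\mathcal A_n$ for all $n\ge n_0$.*

*Proof.* Let $m'\ne m$. Since $\theta\in V_m$, we have $Q_m(n)\ge L_n(\theta)-k_m\log n$. So by Lemma 3.1,

$$Q_{m'}(n)-Q_m(n)\le\sup_{\omega\in V_{m'}}\Big(2|D_n||u_\omega|-\lambda n^2|u_\omega|^2\Big)-(k_{m'}-k_m)\log n.\tag{4.3}$$

There are finitely many $m'$, so it is enough to show for each that the right side is negative on $\mathcal A_n$ for large $n$.

*Case 1: $k_{m'}\le k_m$.* By (T), $\theta\notin V_{m'}$. By Lemma 3.2 there is an $\epsilon>0$ with $|u_\omega|\ge\epsilon$ on $V_{m'}$. For large $n$ we have $|D_n|<n\sqrt{\lambda\log n}\le\lambda\epsilon n^2/4$ on $\mathcal A_n$, and hence $2|D_n||u_\omega|\le\lambda n^2|u_\omega|^2/2$ on $V_{m'}$. The right side of (4.3) is then at most $-\lambda\epsilon^2n^2/2+K\log n$, which is negative for large $n$.

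*Case 2: $k_{m'}>k_m$.* The maximum of $2|D_n|t-\lambda n^2t^2$ over real $t$ is $|D_n|^2/(\lambda n^2)$. On $\mathcal A_n$ this is less than $\log n\le(k_{m'}-k_m)\log n$. □

*Proof of Theorem 4.1.* By Lemma 4.2, Markov's inequality and Lemma 4.1, for large $n$,

$$P(d_n\ne m)\le P(\mathcal A_n^c)\le\frac{C}{\lambda\log n}\longrightarrow0.\qquad\square$$

*Remark.* The theorem is unchanged if the BIC is counted as failing whenever some MPLE does not exist. Indeed, on $\mathcal A_n$ with $n$ large, $N_n(\xi)\ge\lambda n^2-|D_n|\ge1$ for every $\xi$, so that $L_n(\omega)\le\min_\xi\log p_\omega(\xi)$. On the closed set $\{\omega:L_n(\omega)\ge L_n(0)\}$ the log-odds $T\omega$ are therefore bounded, and so this set is compact. Since every candidate subspace contains $0$, all the suprema in (2.5) are attained.

The proof of the main theorem is now complete. JS also obtain a polynomial bound on the error probability, and they suggest, in the remark closing their Section 4, that strong consistency may fail. Replacing the variance bound by a martingale inequality recovers the polynomial bound and shows that strong consistency holds. For this supplement we use the coding sets of Besag (1974), with a maximal inequality over geometric blocks as in Csiszár and Talata (2006).

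We need the maximal form of the inequality of Hoeffding (1963) and Azuma (1967). It states that if $(M_k)$ is a martingale with $M_0=0$ and at most $\nu$ increments, each of absolute value at most $1$, then

$$P\big(\max_k|M_k|\ge t\big)\le2\exp(-t^2/2\nu),\qquad t>0.\tag{4.4}$$

**Theorem 4.2.** *Under the conditions of Theorem 4.1, $P(d_n\neq m)=O(n^{-a})$ for some $a>0$, and the BIC is strongly consistent.*

*Proof.* Put $b=3R+1$. Fix a pattern $\xi$ and one of the $b^2$ cosets $G$ of $b\mathbb Z^2$. List the sites of $G\cap\Lambda_{2n}$ in the order in which they enter $\Lambda_1,\Lambda_2,\dots$, breaking ties in any fixed way. By (4.2), the corresponding $Z_i(\xi)$ are martingale differences in their natural filtration. They are bounded by $1$, and there are at most $4n^2$ of them. For each $l\le2n$, the sum over $G\cap\Lambda_l$ is one of the partial sums.

Suppose that $n$ is large and that $\mathcal A_l$ fails for some $l\in[n,2n]$. By (4.1),

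$$\Big|\sum_{i\in\Lambda_l}Z_i\Big|\ge n\sqrt{\lambda\log n}-12Rn\ge\tfrac12\,n\sqrt{\lambda\log n}.$$

Then one of the $b^2|\Xi|$ martingales reaches the absolute value $t=n\sqrt{\lambda\log n}\big/\big(2b^2\sqrt{|\Xi|}\big)$. By (4.4) with $\nu=4n^2$,

$$P\Big(\bigcup_{l=n}^{2n}\mathcal A_l^c\Big)\le2b^2|\Xi|\,n^{-a},\qquad a=\frac{\lambda}{32\,b^4|\Xi|}.$$

With Lemma 4.2 this gives the rate. The bound is summable along $n=2^k$. So by the Borel–Cantelli lemma, almost surely $\mathcal A_l$ holds for all large $l$, and Lemma 4.2 gives strong consistency. □

## 5. CONCLUDING REMARKS

The constants $\lambda$, $C$, $n_0$ and $a$ do not depend on which GRF with parameter $\theta$ generates the image. The error bounds are therefore uniform over all phases.

The inequality (3.1) can hold globally because it is quadratic in $u_\omega$ and not in $\omega$. The curvature in $\omega$ need not be bounded away from zero on a whole subspace. For independent $\pm1$ spins in a field $h$, for example, the second derivative of $L_n/n^2$ is $-1/\cosh^2h$. An argument based on the Hessian thus requires a localization step, which (3.1) avoids.

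The convergence rate of MPLEs, a step in the proof of JS, is here a consequence. If $L_n(\omega)\ge L_n(\theta)$, then (3.1) gives $|u_\omega|\le2|D_n|/(\lambda n^2)$. By the proof of Lemma 3.2, $\omega$ is a Lipschitz function of $u_\omega$ near $u_\omega=0$. So by Lemma 4.1, the MPLE on any subspace containing $\theta$ is within $O_P(1/n)$ of $\theta$.

The pair structure of the potential played no role. The proofs apply to any translation invariant potential of finite range that is linear in its parameter. They do use the fixed range, through $\lambda$ and $|\Xi|$, and we make no claim for the growing families of neighborhoods treated by Csiszár and Talata (2006).

## REFERENCES

(1) Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Math. J.* **19**, 357-367.

(2) Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Stat. Soc. Ser. B* **36**, 192-236.

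(3) Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician* **24**, 179-195.

(4) Comets, F. and Janžura, M. (1998). A central limit theorem for conditionally centred random fields with an application to Markov fields. *J. Appl. Probab.* **35**, 608-621.

(5) Csiszár, I. and Talata, Z. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Stat.* **34**, 123-145.

(6) Geman, S. and Graffigne, C. (1986). Markov random field image models and their applications to computer vision. *Proceedings of the International Congress of Mathematicians* (A. M. Gleason, ed.), AMS, Providence, RI.

(7) Georgii, H. O. (1988). *Gibbs Measures and Phase Transitions.* Walter de Gruyter, Berlin-New York.

(8) Guyon, X. and Yao, J. (1999). On the underfitting and overfitting sets of models chosen by order selection criteria. *J. Multivariate Anal.* **70**, 221-249.

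(9) Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Stat. Assoc.* **58**, 13-30.

(10) Ji, C. and Seymour, L. On the selection of Markov random field texture models. Manuscript, Dept. of Stat., UNC-Chapel Hill. (Cited as JS.)

(11) Ji, C. and Seymour, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6**, 423-443.

(12) Löcherbach, E. and Orlandi, E. (2011). Neighborhood radius estimation for variable-neighborhood random fields. arXiv:1002.4850.

(13) Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Stat.* **6**, 461-464.

(14) Talata, Z. (2014). On estimation of basic neighborhood of Markov random fields. *Proceedings of the Joint Statistical Meetings*, American Statistical Association.

(15) van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Ann. Stat.* **21**, 14-44.
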